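\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\fc}{\mathfrak c}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite-Dimensional Feedback Stabilization of Stochastic Parabolic Equations under Strong Pointwise Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
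We study nonautonomous parabolic equations on a bounded Lipschitz domain in $\R^d$, with bounded deterministic coefficients and pointwise, globally Lipschitz nonlinearities that vanish at zero. The It\^o noise is $\sigma z(X)\dd W$, where $W$ is a $Q$-Wiener process with bounded pointwise variance. Azmi, von der Heydt and Rodrigues stabilized such equations by an oblique-projection feedback. Their argument needs at least order $\sigma^d$ indicator actuators. We show that if $|z(s)|\ge\delta|s|$ for some $\delta>0$, then for each such $Q$ a single feedback of the same type gives a prescribed almost-sure decay rate for all $\sigma\ge0$. Without the lower bound on $z$, we obtain almost-sure and first-moment stabilization, uniformly in $Q$, with $O(1)$, $O(\log\sigma)$ and $O(\sigma^{d-2})$ actuators for $d=1$, $d=2$ and $d\ge3$. For uniform first-moment stabilization by symmetric feedbacks on separated congruent cubes, these orders are optimal, up to a power of $\log\sigma$ when $d\ge3$.
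\end{abstract}

\section{Introduction}

This paper asks how many actuators are needed to stabilize a stochastic parabolic equation when the noise is strong. We use the model of Azmi, von der Heydt and Rodrigues~\cite{AHR},
\begin{equation}\label{eq:sys}
\begin{gathered}
\mathrm dX+\bigl(-\Delta X+a(t,x)X+b(t,x)\cdot\nabla X+f(X)\bigr)\dd t
=\bigl(\sigma z(X)+\xi(t,x)\bigr)\dd W+\sum_{i=1}^Nu_i(t)\1_{\omega_i}\dd t,\\
X(0)=X_0,
\end{gathered}
\end{equation}
with homogeneous Dirichlet or Neumann conditions on a bounded connected Lipschitz domain $\cO\subset\R^d$. A linear change of time has set the diffusion constant to one. The coefficients $a,b,\xi$ are bounded and deterministic. The functions $f,z\colon\R\to\R$ are globally Lipschitz and vanish at zero. The $Q$-Wiener process $W$ has bounded pointwise variance, and $\sigma\ge0$ is the noise intensity.

The supports $\omega_i$ are disjoint small cubes, placed as part of the design. The control is
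\begin{equation}\label{eq:feed}
\sum_{i=1}^Nu_i\1_{\omega_i}=-\lambda\Pi X,
\qquad
\Pi v:=\sum_{i=1}^N\Bigl(\frac1{|\omega_i|}\int_{\omega_i}v\dd x\Bigr)\1_{\omega_i}.
\end{equation}
Up to the normalization of the gain $\lambda>0$, this is the oblique-projection feedback of~\cite{AHR}; see Section~\ref{ss:construction}.

Given $\mu>0$, the main theorem of that paper~\cite[Thm.~10]{AHR} provides a feedback under which $\E\|X(t)\|_{L^2}^2$ decays like $e^{-2\mu t}$, up to a residual caused by $\xi$. For $\xi=0$ and solutions that never vanish, it also gives
\begin{equation}\label{eq:as}
\limsup_{t\to\infty}\frac1t\log\|X(t)\|_{L^2}^2\le-2\mu\qquad\PP\text{-a.s.}
\end{equation}
Both conclusions rest on a coercivity inequality that dominates the It\^o correction, which is of size $\sigma^2\|X\|_{L^2}^2$. By the min--max principle, that inequality forces $N\ge c\,\sigma^d$.

We prove that \eqref{eq:as} can be had with far fewer actuators. Suppose first that $\xi=0$ and $|z(s)|\ge\delta|s|$, as for linear multiplicative noise. Then, for each covariance, \emph{one feedback gives \eqref{eq:as} for all $\sigma\ge0$} (Theorem~\ref{thm:uniform}). The covariance may be degenerate, and its kernel need not be continuous or positive.

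For general $z$ we give an explicit count. Let $\Lambda\ge1$ be an upper bound for $\mu+\|a\|_\infty+\operatorname{Lip}(f)$ and for $\|b\|_\infty^2$. Put
\begin{equation}\label{eq:Theta}
\rho:=2+\frac{\sigma}{\sqrt\Lambda},\qquad
\Theta(s):=\begin{cases}1,&d=1,\\1+\log s,&d=2,\\s^{d-2},&d\ge3,\end{cases}\qquad s\ge1 .
\end{equation}
With $z$ and $W$ normalized as in Assumption~\ref{ass:standing}, there is a feedback that does not depend on them, has
\begin{equation}\label{eq:count}
N\le C(\cO)\,\Lambda^{d/2}\,\Theta(\rho),
\end{equation}
and stabilizes the first moment at rate $\mu$, up to a residual caused by $\xi$. For $\xi=0$ it gives \eqref{eq:as} (Theorem~\ref{thm:main}).

\paragraph{Related work.}
Feedbacks built from local averages or oblique projections were developed for deterministic equations in~\cite{AT,KR,KRW}. Barbu~\cite{Barbu} stabilized equations with linear multiplicative noise by a localized feedback of infinite rank. The closest result to ours is~\cite{AHR}.

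Finite-rank feedbacks on a prescribed set of positive measure are constructed in~\cite{HLP} for noise that is diagonal in the Laplace eigenbasis, and in~\cite{HP} for noise on the torus with controlled interactions between Fourier modes. Both use mean-square estimates, and their spectral cutoffs retain at least order $\sigma^d$ modes. With a prescribed control region and a control in the drift only, null controllability holds for analytic noise coefficients on the torus~\cite{LW} and can fail for smooth ones~\cite{HL}. We do not prescribe the region: as in~\cite{AHR}, our actuators are spread over the domain.

It is well known that It\^o noise can improve pathwise decay~\cite{CLM}, and that fractional moments of the total mass detect this effect~\cite{KKMS}. In our setting the noise may vanish on a large set, so it need not stabilize by itself. Moreover, the closed loop does not preserve positivity. The function $\Theta$ reflects the capacity of many small holes, as in~\cite{RT,CM}. Other borrowed tools are credited where they are used.

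\paragraph{Contributions.}
\begin{itemize}
\item For purely multiplicative noise with $|z(s)|\ge\delta|s|$, the actuators and the gain needed for \eqref{eq:as} can be chosen independently of $\sigma$. They may depend on $Q$.
\item For every Lipschitz $z$ with $z(0)=0$, the count \eqref{eq:count} suffices. Neither result assumes that the solution stays away from zero.
\item Among symmetric feedbacks on separated congruent cubes, \eqref{eq:count} is optimal for first-moment stabilization that is uniform in $a$ and $Q$, up to the factor $(\log\rho)^{d-2}$ when $d\ge3$ (Theorem~\ref{thm:lower}).
\item The order $\sigma^d$ is necessary for symmetric feedbacks in every moment $p>1$. It is also necessary for almost-sure stabilization under the nonlocal noises allowed in the abstract framework of~\cite{AHR} (Proposition~\ref{prop:limits}). Thus neither improvement extends to those settings.
\end{itemize}

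\paragraph{Organization.}
Section~\ref{s:frame} contains the assumptions and preliminary estimates. Section~\ref{s:feed} constructs the feedback and proves \eqref{eq:count}. Section~\ref{s:uniform} treats all intensities at once, and Section~\ref{s:lower} gives the lower bounds.

\section{Framework and Preliminary Estimates}\label{s:frame}

\subsection{Functional setting and standing assumptions}

Let $H=L^2(\cO)$, and let $V$ be $H_0^1(\cO)$ or $H^1(\cO)$ according to the boundary condition. We write $\|\cdot\|_p$ for the norm of $L^p(\cO)$. The eigenvalues of $-\Delta$ are $0\le\alpha_1\le\alpha_2\le\dots$, and $\alpha_n\le Cn^{2/d}$. Unless stated otherwise, $c,C>0$ depend only on $\cO$. We fix a filtered probability space satisfying the usual conditions, with independent $(\mathcal F_t)$-Brownian motions $\beta_k$. Initial data belong to $L^2(\Omega,\mathcal F_0;H)$.

\begin{assumption}[Standing assumptions]\label{ass:standing}\leavevmode
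\begin{enumerate}[label=(A\arabic*)]
\item The coefficients $a,b,\xi$ are deterministic, measurable and bounded on $(0,\infty)\times\cO$.
\item The functions $f,z\colon\R\to\R$ are Lipschitz, $f(0)=z(0)=0$, and $\operatorname{Lip}(z)\le1$.
\item $W=\sum_ke_k\beta_k$, where $e_k\in H$ and $q:=\sum_ke_k^2\le1$ a.e.
\item $\mu>0$, $\Lambda\ge1$, $\mu+\|a\|_\infty+\operatorname{Lip}(f)\le\Lambda$, and $\|b\|_\infty^2\le\Lambda$.
\end{enumerate}
\end{assumption}

Here $Q=\sum_ke_k\otimes e_k$. Condition (A3) is the condition $q\in L^\infty(\cO)$ of~\cite{AHR}, with the size of $q$ absorbed into $\sigma$ and $\xi$.

Let $P_t=e^{t\Delta}$, with kernel $p_t$. It is a contraction on every $L^p(\cO)$. In the Neumann case~\cite{BH,GS},
\begin{equation}\label{eq:gauss}
ct^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t},\qquad0<t\le1 .
\end{equation}
The Dirichlet kernel is smaller, so it obeys the upper bound. We put $\cA:=\Delta-b\cdot\nabla$ and denote by $S(t,s)$ its positivity preserving evolution family on $H$.

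\subsection{Well-posedness and comparison}

The closed-loop system has a unique variational solution, which lies in $L^2(\Omega;C([0,T];H)\cap L^2(0,T;V))$ for every $T$; see~\cite[Thm.~4.2.4]{LR}. The same holds for the linear equation
\begin{equation}\label{eq:lin}
\mathrm dZ=(\cA Z+\fc Z+\ell\,\Pi Z+F)\dd t+\sum_k\gamma_kZ\dd\beta_k .
\end{equation}
Here and below, $\ell\in\R$, the random fields $\fc,\gamma_k,F$ are progressively measurable, $\fc$ is bounded, $\sum_k\gamma_k^2\le\sigma^2$, and $F\in L^2(\Omega\times(0,T);H)$ for every $T$. The operator $\Pi$ is an orthogonal projection, preserves positivity, and is a contraction on $L^1(\cO)$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $Z$ solve \eqref{eq:lin}. Let $\bar Z$ solve it with $\fc,\ell,F,Z(0)$ replaced by $\bar\fc\ge\fc$, $|\ell|$, $|F|$, $|Z(0)|$. Then $|Z|\le\bar Z$. If $\bar\fc$ is deterministic, then $u=\E\bar Z$ solves
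\[
u'=\cA u+\bar\fc u+|\ell|\Pi u+\E|F|,\qquad u(0)=\E|Z(0)| .
\]
\end{lemma}

\begin{proof}
This is the usual proof of the maximum principle; compare~\cite{Krylov}. The processes $Z_1=\bar Z+Z$ and $Z_2=\bar Z-Z$ are nonnegative at time zero. They solve \eqref{eq:lin} with $\ell=0$ and with sources
\[
G_j\ge\tfrac12(\bar\fc-\fc)(Z_1+Z_2)+|\ell|\Pi Z_{j'},
\]
where $j'=j$ if the original $\ell$ is nonnegative and $j'=3-j$ otherwise. Put $y=\|Z_1^-\|_2^2+\|Z_2^-\|_2^2$. Then $-\ip{G_j}{Z_j^-}$ is at most a constant times $y$.

It\^o's formula holds for $\int_\cO\eta(Z_j)\dd x$ whenever $\eta\in C^2(\R)$, $\eta(0)=\eta'(0)=0$ and $\eta''$ is bounded. To see this, project on the first $n$ eigenfunctions of $\Delta$ and let $n\to\infty$. Approximating $(s^-)^2$ by such functions gives $\E y(t)\le C'\int_0^t\E y\dd s$ for some $C'$. Hence $y=0$. The last assertion follows by taking expectations.
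\end{proof}

The equation for $u$ does not contain $\sigma$. This is why we work in $L^1$.

\subsection{First-moment estimates}

We use two standard inequalities for a continuous square-integrable martingale $M$ with $M(0)=0$. They are Davis' inequality and Burkholder's weak-type inequality (see~\cite[Prop.~D.0.1]{LR} and~\cite{Burk}):
\begin{equation}\label{eq:mart}
\E\sup_{s\le t}|M(s)|\le3\,\E[M]_t^{1/2},\qquad
\PP\bigl([M]_t^{1/2}>R\bigr)\le\frac3R\,\E|M(t)| .
\end{equation}

\begin{lemma}\label{lem:max}
Let $m\ge0$ be continuous and adapted, and let $g\ge0$ be progressively measurable. Suppose that $\mathrm dm\le(-\kappa m+g)\dd t+\mathrm dM$, where $\kappa>0$, $\kappa\ge36\sigma^2$, and $M$ is a continuous local martingale with $M(0)=0$ and $\mathrm d[M]\le\sigma^2m^2\dd t$. For a stopping time $\tau$, put $I=\sup_{t\le\tau}m+\kappa\int_0^\tau m\dd t$. Then
\[
2\sqrt\kappa\,\Bigl(\int_0^\tau m^2\dd t\Bigr)^{1/2}\le I,
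\qquad
\E I\le4\,\E\Bigl(m(0)+\int_0^\tau g\dd t\Bigr).
\]
\end{lemma}

\begin{proof}
The first bound follows from $\int m^2\le\sup m\int m$. For the second we may assume that the right side is finite and, by localization, that $\tau$ is bounded and $M$ is bounded up to time $\tau$. We have $I\le2(m(0)+\int_0^\tau g\dd t+\sup_{t\le\tau}|M|)$, so $\E I<\infty$. By \eqref{eq:mart} and the first bound, $2\E\sup_{t\le\tau}|M|\le3\sigma\kappa^{-1/2}\E I\le\frac12\E I$.
\end{proof}

\begin{lemma}[From $L^1$ to $H$]\label{lem:smooth}
Let $Z$ solve \eqref{eq:lin} with $\ell\le0$ and $\fc\le\Lambda$. There is $C'=C'(\cO,\Lambda,\sigma)$ such that, for every stopping time $\tau$,
\[
\E\sup_{t\le\tau}\|Z(t)\|_2\le C'\,\E\Bigl(\|Z(0)\|_2+\int_0^\tau\bigl(\|Z\|_1+\|F\|_2\bigr)\dd t\Bigr).
\]
\end{lemma}

\begin{proof}
The drift of $\|Z\|_2^2$ is at most $-\|\nabla Z\|_2^2+(3\Lambda+\sigma^2)\|Z\|_2^2+2\|F\|_2\|Z\|_2$. Let $\kappa=1+36\sigma^2$. Since $V\subset H$ is compact, Ehrling's lemma gives
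\[
(3\Lambda+\sigma^2+2\kappa)\|Z\|_2^2\le\|\nabla Z\|_2^2+C'\|Z\|_1\|Z\|_2 .
\]
Hence, for $\eta>0$, Lemma~\ref{lem:max} applies to $m=(\|Z\|_2^2+\eta^2)^{1/2}$ with $g=C'\|Z\|_1+\|F\|_2+\kappa\eta$. Use it with $\tau\wedge T$, and let $\eta\to0$ and then $T\to\infty$.
\end{proof}

\begin{lemma}\label{lem:det}
There is $C_0=C_0(\cO)\ge1$ such that, if $\kappa\ge C_0\Lambda$ and $u'=\cA u-\kappa u+F$ with $u(0)\in H$ and $F\in L^2(0,T;H)$, then
\[
\sup_{t\le T}\|u\|_1+\int_0^T\bigl(\kappa\|u\|_1+\sqrt\kappa\,\|\nabla u\|_1\bigr)\dd t\le C\Bigl(\|u(0)\|_1+\int_0^T\|F\|_1\dd t\Bigr).
\]
\end{lemma}

\begin{proof}
We use a standard weighted estimate; compare~\cite{CD}. For $t\le1$, let $p=p_t(\cdot,y)$ and $\psi=|\cdot-y|/\sqrt t$. The spectral theorem and \eqref{eq:gauss} give $\|\Delta p\|_2\le Ct^{-1-d/4}$ and $\|pe^{2\psi}\|_2\le Ct^{-d/4}$. Integration by parts yields
\[
\|e^\psi\nabla p\|_2^2\le2\|\Delta p\|_2\|pe^{2\psi}\|_2+4t^{-1}\|pe^\psi\|_2^2\le Ct^{-1-d/2}.
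\]
Since $\|e^{-\psi}\|_2\le Ct^{d/4}$, we get $\|\nabla p\|_1\le Ct^{-1/2}$. Therefore $\|\nabla P_tv\|_1\le C(1+t^{-1/2})\|v\|_1$ for all $t>0$. Duhamel's formula now proves the lemma for $b=0$. In general, treat $b\cdot\nabla u$ as a source. Its contribution $C\sqrt\Lambda\int_0^T\|\nabla u\|_1\dd t$ is absorbed if $C_0$ is large.
\end{proof}

\section{Feedback stabilization with few actuators}\label{s:feed}

\subsection{Feedback construction}\label{ss:construction}

Fix $0<r<h$ and a cubic grid of mesh $h$. In each cell contained in $\cO$, place the concentric cube $\omega_i$ of side $r$. Write $\omega=\bigcup_i\omega_i$ and $\cU=\operatorname{span}\{\1_{\omega_i}\}$. Then
\[
N\le|\cO|h^{-d},\qquad|\omega|\le(r/h)^d|\cO| .
\]
For small $h$, the interior cone condition shows that every point of $\cO$ lies within distance $Ch$ of some $\omega_i$.

Let $\widetilde\cU$ be spanned by translates $\phi_i$ of one nonnegative bump function, with $\phi_i$ supported in $\overline{\omega_i}$, as in~\cite[Sect.~5]{AHR}. Write $P_{\mathcal S}^{\mathcal T}$ for the projection onto $\mathcal S$ along $\mathcal T$. All Gram matrices are diagonal, so
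\[
P_{\cU}^{\widetilde\cU^\perp}P_{\widetilde\cU}^{\cU^\perp}=r^d\|\phi_1\|_2^2\,\|\phi_1\|_1^{-2}\;\Pi .
\]
Thus \eqref{eq:feed} is the feedback of~\cite{AHR}. Only the choice of parameters differs.

\begin{assumption}\label{ass:design}
The parameters $h,r,\lambda$ and the mean gain $\bar\lambda:=\lambda(r/h)^d$ satisfy
\[
r\le\eps h,\qquad\sigma r\le\eps,\qquad\Lambda\le\eps\bar\lambda,\qquad\bar\lambda h^2\,\Theta(h/r)\le\eps .
\]
\end{assumption}

Here $\eps\in(0,\frac12]$ is a small constant that depends only on $\cO$. It is fixed in the proofs of Section~\ref{ss:stab}, where the constants $c,C$ do not depend on it. Set $\kappa:=\eps/r^2$. Since $\lambda r^2=\bar\lambda h^2(h/r)^{d-2}\le\eps$, the assumption implies
\begin{equation}\label{eq:scales}
h\le\eps,\qquad\bar\lambda\le\lambda\le\kappa,\qquad\Lambda\le\eps\kappa,\qquad\sigma^2\le\eps\kappa .
\end{equation}

\subsection{Exponential stability: first moment and almost sure}\label{ss:stab}

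\begin{theorem}[Stabilization with few actuators]\label{thm:main}
There is $\eps=\eps(\cO)$ such that, under Assumptions~\ref{ass:standing} and~\ref{ass:design}, the solution of \eqref{eq:sys}--\eqref{eq:feed} has the following properties, with $C'=C'(\cO,\Lambda,\sigma,\mu)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{General noise.} For all $t\ge0$,
\[
\E\|X(t)\|_2\le C'\bigl(e^{-\mu t}\,\E\|X_0\|_2+\|\xi\|_\infty\bigr).
\]
\item \textbf{Pure multiplicative noise.} If $\xi=0$, then
\[
\E\sup_{t\ge0}e^{\mu t}\|X(t)\|_2\le C'\,\E\|X_0\|_2 .
\]
In particular, \eqref{eq:as} holds.
\end{enumerate}
For all $\Lambda\ge1$ and $\sigma\ge0$, Assumption~\ref{ass:design} can be met with $N$ satisfying \eqref{eq:count}.
\end{theorem}

The proof uses the splitting $-\lambda\Pi=-\lambda\1_\omega+\lambda(\1_\omega-\Pi)$. The first term damps the first moment whatever the noise is. The second has mean zero on each cube. Since $r^2\ll\sigma^{-2}$, diffusion cancels it before the noise can act on it. The next two lemmas make this precise, and both assume Assumption~\ref{ass:design}.

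\begin{lemma}[Damping]\label{lem:damp}
Let $u'=\cA u+(\Lambda-\lambda\1_\omega)u+F$, with nonnegative $u(0)\in H$ and $F\in L^2(0,T;H)$. Then
\[
J:=\int_0^T\bigl(\bar\lambda\|u\|_1+\lambda\|\1_\omega u\|_1\bigr)\dd t\le CD,\qquad D:=\|u(0)\|_1+\int_0^T\|F\|_1\dd t .
\]
\end{lemma}

\begin{proof}
The solution is nonnegative, and the Dirichlet solution is bounded by the Neumann solution with the same data. So we only treat the Neumann case. Summing \eqref{eq:gauss} over the cubes gives
\[
\lambda P_t\1_\omega\le\lambda\min\{1,Cr^dt^{-d/2}\}\quad(t\le h^2),\qquad
\lambda P_t\1_\omega\ge c\bar\lambda\quad(h^2/2\le t\le h^2).
\]
The first bound yields $\lambda\int_0^{h^2}P_t\1_\omega\dd t\le C\bar\lambda h^2\Theta(h/r)\le C\eps$. Define
\[
w:=1-\frac\lambda4\int_0^{h^2}\Bigl(1-\frac t{h^2}\Bigr)P_t\1_\omega\dd t .
\]
For small $\eps$ we have $\frac12\le w\le1$. The function $w$ belongs to the domain of the Neumann Laplacian, and
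\[
\Delta w=\frac\lambda4\1_\omega-\frac\lambda{4h^2}\int_0^{h^2}P_t\1_\omega\dd t\le\frac\lambda4\1_\omega-c\bar\lambda .
\]
Testing the equation with $w$ gives
\[
\frac{\mathrm d}{\mathrm dt}\ip uw\le-\frac\lambda4\|\1_\omega u\|_1-(c\bar\lambda-\Lambda)\|u\|_1+\sqrt\Lambda\,\|\nabla u\|_1+\|F\|_1 .
\]
Since $\Lambda\le\eps\bar\lambda$, it follows that $cJ\le D+\sqrt\Lambda\int_0^T\|\nabla u\|_1\dd t$. Now apply Lemma~\ref{lem:det} with rate $\bar\lambda$ and source $(\bar\lambda+\Lambda-\lambda\1_\omega)u+F$. It bounds the last term by $C\sqrt\eps\,(D+J)$. For small $\eps$ this proves the claim.
\end{proof}

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $G$ be a source as in \eqref{eq:lin} that vanishes outside $\omega$ and has mean zero on each $\omega_i$. Let
\begin{equation}\label{eq:R}
\mathrm dR=(\cA R-\kappa R+G)\dd t+\sum_k\gamma_kR\dd\beta_k,\qquad R(0)=0 .
\end{equation}
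Then $\kappa\int_0^T\E\|R\|_1\dd t\le C\sqrt\eps\int_0^T\E\|G\|_1\dd t$.
\end{lemma}

\begin{proof}
\textbf{Step 1: no noise.} Let $R^0$ solve \eqref{eq:R} pathwise without the stochastic term. The cubes lie at distance at least $h/4$ from $\partial\cO$. The interior gradient estimate for the heat equation therefore gives $|\nabla P_t\varphi|\le C(t^{-1/2}+h^{-1})\|\varphi\|_\infty$ on $\omega$. By duality and the mean-zero property,
\[
\|P_tG(s)\|_1\le Cr(t^{-1/2}+h^{-1})\|G(s)\|_1 .
\]
Insert this in $R^0(t)=\int_0^te^{-\kappa(t-s)}P_{t-s}(G-b\cdot\nabla R^0)(s)\dd s$, and estimate $\nabla R^0$ by Lemma~\ref{lem:det}. By \eqref{eq:scales},
\[
\kappa\int_0^T\|R^0\|_1\dd t\le C\Bigl(r\sqrt\kappa+\frac rh+\sqrt{\Lambda/\kappa}\Bigr)\int_0^T\|G\|_1\dd t\le C\sqrt\eps\int_0^T\|G\|_1\dd t .
\]

\textbf{Step 2: effect of the noise.} Let $\bar R$ solve \eqref{eq:R} with source $|G|$, so that $|R|\le\bar R$ by Lemma~\ref{lem:comp}. Fix $t$ and a measurable set $B\subset\cO$. For $s\le t$, put
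\[
\varphi(s)=S(t,s)^*\1_B\ge0,\qquad m(s)=e^{-\kappa(t-s)/2}\ip{\bar R(s)}{\varphi(s)} .
\]
The product rule gives
\[
\mathrm dm=\Bigl(-\frac\kappa2m+e^{-\kappa(t-s)/2}\ip{|G|}{\varphi}\Bigr)\dd s+\mathrm dM,
\]
and Minkowski's inequality gives $\mathrm d[M]\le\sigma^2m^2\dd s$. Likewise,
\[
\int_B(R-R^0)(t)\dd x=\sum_k\int_0^te^{-\kappa(t-s)}\ip{\gamma_kR}{\varphi}\dd\beta_k ,
\]
and this integral has quadratic variation at most $\sigma^2\int_0^tm^2\dd s$. By \eqref{eq:mart}, Lemma~\ref{lem:max} with rate $\kappa/2$, and \eqref{eq:scales},
\[
\E\Bigl|\int_B(R-R^0)(t)\dd x\Bigr|\le C\sqrt\eps\int_Bv(t)\dd x,\qquad
v(t):=\int_0^te^{-\kappa(t-s)/2}S(t,s)\,\E|G(s)|\dd s .
\]
Sum over the sets $B$ of a dyadic partition of $\cO$, and refine the partition. Monotone convergence gives $\E\|(R-R^0)(t)\|_1\le C\sqrt\eps\,\|v(t)\|_1$. Finally, Lemma~\ref{lem:det} gives $\kappa\int_0^T\|v\|_1\dd t\le C\int_0^T\E\|G\|_1\dd t$.
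\end{proof}

\begin{proposition}\label{prop:linear}
Let Assumption~\ref{ass:design} hold, and let $Z$ solve \eqref{eq:lin} with $\ell=-\lambda$ and $|\fc|\le\Lambda$. Then, for every $T>0$,
\[
\bar\lambda\int_0^T\E\|Z\|_1\dd t\le CD,\qquad D:=\E\|Z(0)\|_1+\int_0^T\E\|F\|_1\dd t .
\]
\end{proposition}

\begin{proof}
Let $R$ solve \eqref{eq:R} with $G=\lambda(\1_\omega Z-\Pi Z)$. Define the finite quantities
\[
I=\kappa\int_0^T\E\|R\|_1\dd t,\qquad J=\int_0^T\E\bigl(\bar\lambda\|Z\|_1+\lambda\|\1_\omega Z\|_1\bigr)\dd t .
\]
Since $\|G\|_1\le2\lambda\|\1_\omega Z\|_1$, Lemma~\ref{lem:cancel} gives $I\le C\sqrt\eps J$. The difference $Y=Z-R$ satisfies
\[
\mathrm dY=\bigl(\cA Y+(\fc-\lambda\1_\omega)Y+(\kappa+\fc-\lambda\1_\omega)R+F\bigr)\dd t+\sum_k\gamma_kY\dd\beta_k ,
\]
where $|\kappa+\fc-\lambda\1_\omega|\le2\kappa$. Lemma~\ref{lem:comp} with $\bar\fc=\Lambda-\lambda\1_\omega$ and Lemma~\ref{lem:damp} give
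\[
\int_0^T\E\bigl(\bar\lambda\|Y\|_1+\lambda\|\1_\omega Y\|_1\bigr)\dd t\le C(D+I).
\]
As $\bar\lambda\le\lambda\le\kappa$, we obtain $J\le C(D+I)\le CD+C\sqrt\eps J$. For small $\eps$ this gives $J\le CD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\textup{(i)} and \textup{(ii)}]
Define
\begin{equation}\label{eq:freeze}
\fc_0=-a-\frac{f(X)}X,\qquad\zeta=\frac{z(X)}X,\qquad\gamma_k=\sigma\zeta e_k ,
\end{equation}
with $\fc_0=-a$ and $\zeta=1$ where $X=0$. If $\xi=0$, then $Z=e^{\mu t}X$ solves \eqref{eq:lin} with $\fc=\fc_0+\mu$, $\ell=-\lambda$ and $F=0$. Proposition~\ref{prop:linear} and Lemma~\ref{lem:smooth} prove (ii).

For (i), let $n=2\Lambda+\sigma^2$ and solve
\[
\mathrm dY=\bigl(\cA Y+(\fc_0-n)Y-\lambda\Pi Y\bigr)\dd t+\sum_k(\gamma_kY+\xi e_k)\dd\beta_k,\qquad Y(0)=0 .
\]
It\^o's formula gives $\frac{\mathrm d}{\mathrm dt}\E\|Y\|_2^2\le-\E\|Y\|_2^2+2|\cO|\|\xi\|_\infty^2$, so $\E\|Y(t)\|_2\le C\|\xi\|_\infty$. The process $Z=e^{\mu t}(X-Y)$ solves the same equation as in (ii), now with $F=ne^{\mu t}Y$. Proposition~\ref{prop:linear} and Lemma~\ref{lem:smooth} give $\E\|Z(t)\|_2\le C'(\E\|X_0\|_2+e^{\mu t}\|\xi\|_\infty)$, which proves (i).
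\end{proof}

\subsection{Satisfiability of Assumption~\ref{ass:design}}

Choose
\[
s=\eps^{-1}\rho^{\min\{1,2/d\}},\qquad h=\frac\eps{\sqrt{\Lambda\Theta(s)}},\qquad r=\frac hs,\qquad\lambda=\frac{\Lambda s^d}\eps .
\]
Then $r\le\eps h$, $\bar\lambda=\Lambda/\eps$ and $\bar\lambda h^2\Theta(s)=\eps$. In every dimension $s^2\Theta(s)\ge\rho^2$, so $\sigma r\le\eps$. Finally, $N\le|\cO|h^{-d}\le C\Lambda^{d/2}\Theta(s)^{d/2}\le C\Lambda^{d/2}\Theta(\rho)$. This is \eqref{eq:count}, and the proof of Theorem~\ref{thm:main} is complete.

\section{One feedback for all noise intensities}\label{s:uniform}

\begin{theorem}[Stabilization for every intensity]\label{thm:uniform}
Let Assumption~\ref{ass:standing} hold with $\xi=0$, and suppose that $|z(s)|\ge\delta|s|$ on $\R$ for some $\delta>0$. Fix $\theta\in(0,\eps]$ and $\lambda\ge4\Lambda\eps^{-1}\theta^{-d}$. There is $h_*>0$, depending only on $\cO,\Lambda,\delta,\theta,\lambda$ and $(e_k)$, with the following property. If $h\le h_*$ and $r=\theta h$, then for every $\sigma\ge0$ and every $X_0$ the solution of \eqref{eq:sys}--\eqref{eq:feed} satisfies
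\[
\sup_{t\ge0}e^{\mu t}\|X(t)\|_2<\infty\qquad\PP\text{-a.s.}
\]
In particular, \eqref{eq:as} holds. The actuators have total measure at most $\theta^d|\cO|$.
\end{theorem}

Theorem~\ref{thm:main} covers any bounded range of $\sigma$ if we decrease $h$, and the gain stays fixed. So it suffices to treat $\sigma\ge\sigma_0$ for a threshold $\sigma_0$ that does not depend on $h$. We show that strong noise acts, in probability, like infinite absorption on the set
\[
\cN:=\{x\in\cO:q(x)>0\}.
\]
Deterministic absorption limits of this kind are classical~\cite{AB}.

\begin{proposition}[Strong noise]\label{prop:strong}
Fix $\Lambda,\lambda,\delta$ and $(e_k)$. There are $T>2$ and $\sigma_0$ with the following property. Let $\Pi$ be any operator of the form \eqref{eq:feed} such that
\begin{equation}\label{eq:coerc}
\|\nabla v\|_2^2+\lambda\|\Pi v\|_2^2\ge4\Lambda\|v\|_2^2\qquad\forall v\in V .
\end{equation}
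Let $Z$ solve \eqref{eq:lin} with $\ell=-\lambda$, $F=0$, $|\fc|\le\Lambda$ and $\gamma_k=\sigma\zeta e_k$, where $\sigma\ge\sigma_0$ and $|\zeta|\le1$. Assume that either $\zeta\ge\delta$ a.e.\ or $\zeta Z\ge\delta|Z|$ a.e. If $\E\|Z(0)\|_1\le1$, then $\E\|Z(T)\|_1^{1/2}\le\frac12$.
\end{proposition}

\begin{proof}
In this proof, constants may depend on $\cO,\Lambda,\lambda,\delta,(e_k)$ and $T$. The word \emph{uniformly} refers to all remaining data: $\Pi$, $b$, $\fc$, $\zeta$, $Z(0)$ and the stochastic basis. The time $T$ is chosen in Step~5.

\textbf{Step 1: a majorant.} Solutions of
\begin{equation}\label{eq:major}
u'=\cA u+\Lambda u+\lambda\Pi u
\end{equation}
satisfy
\begin{equation}\label{eq:majbd}
\sup_{[0,T]}\|u\|_1+\sup_{[1,T]}\|u\|_2\le C_T\|u(0)\|_1\qquad(T\ge1).
\end{equation}
For the first term, apply Lemma~\ref{lem:det} to $e^{-\kappa't}u$, with $\kappa'$ a large multiple of $\Lambda+\lambda$, and absorb the source. For the second, normalize $\|u(0)\|_1=1$. The energy estimate and Nash's inequality $\|v\|_2^{2+4/d}\le C\|v\|_V^2\|v\|_1^{4/d}$ show that $y=\|u\|_2^2$ obeys $y'\le-cy^{1+2/d}+Cy$. This bounds $y$ on $[1,T]$.

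Let $\bar Z\ge|Z|$ be given by Lemma~\ref{lem:comp} with $\bar\fc=\Lambda$. From now on $u=\E\bar Z$. It solves \eqref{eq:major}, and $\|u(0)\|_1\le1$.

\textbf{Step 2: the mass on $\cN$ vanishes.} We claim that
\begin{equation}\label{eq:vanish}
\int_1^T\|\1_\cN Z\|_1\dd t\to0\quad\text{in probability as $\sigma\to\infty$, uniformly.}
\end{equation}
Let $\widetilde Z=\bar Z$ if $\zeta\ge\delta$, and $\widetilde Z=Z$ otherwise. In both cases $\delta|Z|\le\zeta\widetilde Z\le\bar Z$.

Fix $k$ and divide $[1,T]$ into $J$ equal intervals $[t_{j-1},t_j]$. On the $j$th interval put $\varphi(s)=S(t_j,s)^*e_k$. Duhamel's formula and the energy estimate give $\|S(t,s)-P_{t-s}\|_{\mathcal L(H)}\le C\sqrt{t-s}$. Hence $\|\varphi(s)-e_k\|_2\le\eta_J$, where $\eta_J\to0$ uniformly as $J\to\infty$.

Let $M$ be the martingale part of $\ip{\widetilde Z}{\varphi}$ on the $j$th interval, started from zero. The drift of $\ip{\widetilde Z}{\varphi}$ is bounded in absolute value by $\ip{\Lambda\bar Z+\lambda\Pi\bar Z}{|\varphi|}$. So \eqref{eq:majbd} gives $\E|M(t_j)|\le C$, independently of $\sigma$. On the other hand,
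\[
[M]_{t_j}\ge\sigma^2\int_{t_{j-1}}^{t_j}\ip{\zeta e_k\widetilde Z}{\varphi}^2\dd s .
\]
By the weak-type inequality in \eqref{eq:mart}, for fixed $J$ the integral $\int_1^T|\ip{\zeta e_k\widetilde Z}{\varphi}|\dd s$ tends to zero in probability, uniformly. Since $|e_k|\le1$,
\[
\delta\ip{|Z|}{e_k^2}\le|\ip{\zeta e_k\widetilde Z}{\varphi}|+\ip{\bar Z}{|\varphi-e_k|},
\]
and the last term has expectation at most $C\eta_J$. Taking first $J$ and then $\sigma$ large, we find that $\int_1^T\ip{|Z|}{e_k^2}\dd t\to0$ in probability, uniformly.

Finally, let $\cN_j=\cN\cap\{j\sum_{k\le j}e_k^2<1\}$. Then $|\cN_j|\to0$ and $\1_\cN\le j\sum_{k\le j}e_k^2+\1_{\cN_j}$. On $[1,T]$ we have $\E\|\1_{\cN_j}Z\|_1\le C|\cN_j|^{1/2}$. This proves \eqref{eq:vanish}.

\textbf{Step 3: inserting absorption.} For $n\ge0$, let $Z^n$ solve the equation of $Z$ on $[1,T]$, with $\fc$ replaced by $\fc-n\1_\cN$ and $Z^n(1)=Z(1)$. The difference $Z-Z^n$ solves this modified equation with zero initial value and source $n\1_\cN Z$.

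Switch the source off when $\int_1^t\|\1_\cN Z\|_1\dd s$ first reaches $\eta>0$. By Lemma~\ref{lem:comp} and \eqref{eq:majbd}, the resulting solution has expected $L^1$ norm at most $Cn\eta$ at time $T$. It agrees with $Z-Z^n$ up to the switching time. Hence, for $\eta'>0$,
\[
\PP\bigl(\|Z(T)-Z^n(T)\|_1>\eta'\bigr)\le\frac{Cn\eta}{\eta'}+\PP\Bigl(\int_1^T\|\1_\cN Z\|_1\dd t\ge\eta\Bigr).
\]
Also $\E\|Z(T)-Z^n(T)\|_1\le C$. Together with \eqref{eq:vanish}, this gives for each fixed $n$
\begin{equation}\label{eq:insert}
\E\|Z(T)-Z^n(T)\|_1^{1/2}\to0\quad\text{as $\sigma\to\infty$, uniformly.}
\end{equation}

\textbf{Step 4: increasing the absorption.} Let $u^n$ solve \eqref{eq:major} on $[1,T]$ with the additional term $-n\1_\cN u^n$ and with $u^n(1)=u(1)$. Lemma~\ref{lem:comp} gives $\E|Z^n|\le u^n$. For $n'\ge n$, the differences $Z^n-Z^{n'}$ and $u^n-u^{n'}$ solve the equations with absorption $n$ and with sources $(n'-n)\1_\cN Z^{n'}$ and $(n'-n)\1_\cN u^{n'}$, respectively. So the same lemma gives $\E|Z^n-Z^{n'}|\le u^n-u^{n'}$. We deduce that
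\begin{equation}\label{eq:cauchy}
\sup_{n'\ge n}\E\|Z^n(T)-Z^{n'}(T)\|_1\to0\quad\text{as $n\to\infty$, uniformly, and uniformly in $\sigma$.}
\end{equation}

To prove this, let $A_n=1-\Delta+n\1_\cN$ and $G_n=A_n^{-1}$. The positive compact operators $G_n$ decrease to a limit $G_\infty$, which is compact because $0\le G_\infty\le G_0$. Dini's theorem, applied to their quadratic forms on the weakly compact unit ball of $H$, shows that the convergence holds in $\mathcal L(H)$. For $v=(G_n-G_{n'})g$ we have
\[
\|v\|_V^2\le\ip{A_nv}{v}\le\ip{(G_n-G_{n'})g}{g}.
\]
Thus $(G_n)$ is Cauchy in $\mathcal L(H,V)$. Moreover, $e^{-tA_n}=G_n\phi_t(G_n)$, where $\phi_t(s)=s^{-1}e^{-t/s}$ extends continuously to $[0,1]$. Therefore, for each $t>0$,
\[
d_n(t):=\sup_{n'\ge n}\|e^{-tA_n}-e^{-tA_{n'}}\|_{\mathcal L(H,V)}\to0 .
\]
The spectral theorem gives $\|e^{-tA_n}\|_{\mathcal L(H,V)}\le t^{-1/2}$, so $d_n(t)\le2t^{-1/2}$.

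The remaining operator $1+\Lambda+\lambda\Pi-b\cdot\nabla$ is uniformly bounded in $\mathcal L(V,H)$. Duhamel's formula and the singular Gronwall inequality~\cite[Lem.~7.1.1]{Henry} first give $\|u^n(1+t)\|_V\le Ct^{-1/2}$ for all $n$. Then $y(t)=\|(u^n-u^{n'})(1+t)\|_V$ satisfies
\[
y(t)\le Cd_n(t)+C\int_0^td_n(t-s)s^{-1/2}\dd s+C\int_0^t(t-s)^{-1/2}y(s)\dd s .
\]
The same Gronwall inequality and dominated convergence show that $y(T-1)\to0$ uniformly, also in $n'\ge n$. This proves \eqref{eq:cauchy}.

\textbf{Step 5: conclusion.} By \eqref{eq:coerc} and Young's inequality,
\begin{equation}\label{eq:diss}
\ip{\cA v+\fc v-\lambda\Pi v}{v}\le-\tfrac12\|\nabla v\|_2^2-\lambda\|\Pi v\|_2^2+\tfrac32\Lambda\|v\|_2^2\le-\tfrac12\|v\|_2^2 .
\end{equation}
Let $v^{n'}$ solve the equation of $Z^{n'}$ without the stochastic term, with $v^{n'}(1)=Z(1)$. Use Lemma~\ref{lem:comp} and \eqref{eq:majbd} on $[0,1]$ and on $[1,2]$, and use \eqref{eq:diss} on $[2,T]$. This gives $\E\|v^{n'}(T)\|_1\le C_*e^{-T/2}$, where $C_*$ depends only on $\cO,\Lambda,\lambda$.

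Since $\sum_k\gamma_k^2\le\sigma^2\1_\cN$, It\^o's formula for $Z^{n'}-v^{n'}$ and for $Z^{n'}$, together with \eqref{eq:diss}, gives for $2n'>\sigma^2$
\[
\E\|Z^{n'}(T)-v^{n'}(T)\|_2^2\le\sigma^2\,\E\int_1^T\|\1_\cN Z^{n'}\|_2^2\dd t\le\frac{\sigma^2}{2n'-\sigma^2}\,\E\|Z(1)\|_2^2 .
\]
Hence, for every fixed set of data, $\limsup_{n'\to\infty}\E\|Z^{n'}(T)\|_1\le C_*e^{-T/2}$.

Choose $T>2$ with $C_*e^{-T/2}\le\frac1{32}$. By \eqref{eq:cauchy}, there is $n$ such that $\E\|Z^n(T)\|_1\le\frac1{16}$ for all data and all $\sigma$. By \eqref{eq:insert}, there is $\sigma_0$ such that $\E\|Z(T)-Z^n(T)\|_1^{1/2}\le\frac14$ for $\sigma\ge\sigma_0$. Then $\E\|Z(T)\|_1^{1/2}\le\frac14+\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Take $T$ and $\sigma_0$ from Proposition~\ref{prop:strong}. Choose $h_*$ so that
\[
\sigma_0\theta h_*\le\eps,\qquad\lambda\theta^dh_*^2\,\Theta(1/\theta)\le\eps .
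\]
For $h\le h_*$, Assumption~\ref{ass:design} holds with $(4\Lambda,\sigma_0)$ in place of $(\Lambda,\sigma)$. So Theorem~\ref{thm:main} covers $\sigma\le\sigma_0$. Next, apply Proposition~\ref{prop:linear} with $b=0$, $\gamma_k=0$, $F=0$ and $\fc=4\Lambda$ to the eigenfunctions of $-\Delta+\lambda\Pi$. It shows that all eigenvalues of this operator exceed $4\Lambda$. Thus \eqref{eq:coerc} holds.

Let $\sigma\ge\sigma_0$. After changing the signs of $z$ and of all $\beta_k$ if necessary, we have $z>0$ on $(0,\infty)$. Put $Z=e^{\mu t}X$ and define the coefficients by \eqref{eq:freeze}. The function $z$ has constant sign on $(-\infty,0)$. If this sign is negative, then $\zeta\ge\delta$. If it is positive, then $\zeta Z\ge\delta|Z|$.

Let $j\ge0$, $\eta>0$ and $A\in\mathcal F_{jT}$ with $\PP(A)>0$. Apply Proposition~\ref{prop:strong} and \eqref{eq:majbd} to $Z(jT+\cdot)/(\|Z(jT)\|_1+\eta)$ under the measure $\PP(\cdot\mid A)$. As $A$ and $\eta$ are arbitrary,
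\[
\E\bigl[\|Z((j+1)T)\|_1^{1/2}\bigm|\mathcal F_{jT}\bigr]\le\tfrac12\|Z(jT)\|_1^{1/2},\qquad
\E\Bigl[\int_{jT}^{(j+1)T}\|Z\|_1\dd t\Bigm|\mathcal F_{jT}\Bigr]\le TC_T\|Z(jT)\|_1 .
\]
Jensen's inequality and summation over $j$ give $\E(\int_0^\infty\|Z\|_1\dd t)^{1/2}<\infty$. Now apply Lemma~\ref{lem:smooth} with $\tau_m=\inf\{t:\int_0^t\|Z\|_1\dd s\ge m\}$. Almost surely $\tau_m=\infty$ for some $m$, and so $\sup_{t\ge0}\|Z(t)\|_2<\infty$.
\end{proof}

\section{Lower bounds on the number of actuators}\label{s:lower}

We call a feedback \emph{symmetric} if the control is $-\cK X$, where $\cK\in\mathcal L(H)$ is self-adjoint with range in $\cU$. Every feedback of~\cite{AHR} is symmetric, whatever its gain and auxiliary space, because its two oblique projections are adjoint to each other. Throughout this section $N\ge1$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\Lambda\ge\max\{1,2\alpha_1\}$ and $\sigma>0$. Let $\omega_1,\dots,\omega_N$ be cubes of a common side $r$ whose concentric doubles are disjoint subsets of $\cO$. Consider \eqref{eq:sys} with $b=0$, $f=0$, $\xi=0$, $z(s)=s$ and a fixed symmetric feedback. Suppose that $\E\|X(t)\|_1\to0$ for every $X_0\in H$, every $a=a(x)$ with $|a|\le\Lambda$, and every $W$ satisfying \textup{(A3)} with at most three nonzero $e_k$. Then
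\[
N\ge c\,\Lambda^{d/2}\,\Theta(\rho/\log\rho).
\]
\end{theorem}

The feedback of Theorem~\ref{thm:main}, designed for $\mu=1$ and $\Lambda+1$, satisfies these hypotheses. So within this class \eqref{eq:count} is sharp for $d\le2$, and sharp up to $(\log\rho)^{d-2}$ for $d\ge3$.

\begin{proof}
Let $w>0$ be the normalized first eigenfunction of $-\Delta$. It is bounded.

\textbf{Step 1: the cubes must be small.} Suppose that $\sigma r\ge C_1\log\rho$, with $C_1$ large. We construct a noise for which a bounded random test function, orthogonal to all actuators, yields a martingale. The construction is modelled on a phase-locked loop, whose cycle slips are exponentially rare~\cite{Viterbi}.

Let $\omega_i^*$ be the concentric cube of side $3r/2$. Choose $\chi_i\in C_c^\infty(\omega_i^*)$ with $0\le\chi_i\le1$, $\chi_i=1$ on $\omega_i$, and $|\nabla^j\chi_i|\le Cr^{-j}$ for $j=1,2$. In coordinates in which $\omega_i=(0,r)^d$, set
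\[
\Phi_i(x)=\frac{2\pi}{\int_{\omega_i}w}\int_0^{x_1}\int_{(0,r)^{d-1}}w(s,x')\dd x'\dd s,
\qquad\varphi=\sum_i\chi_i\Phi_i .
\]
Then $\varphi$ maps the measure $w\1_{\omega_i}\dd x$ to a multiple of Lebesgue measure on $(0,2\pi)$. Harnack's inequality and the interior gradient estimate give $\sup w\le C\inf w$ and $|\nabla w|\le Cw/r$ on $\omega_i^*$. Hence the functions
\[
D:=|\nabla\varphi|^2+r^{-2},\qquad B:=\Delta\varphi+2\nabla\log w\cdot\nabla\varphi
\]
satisfy $D+|B|\le Cr^{-2}$.

For $K\ge1$, let $\psi$ be the first Dirichlet eigenfunction on $(-\pi/2,\pi/2)$ of
\[
\psi''-K\sin(2s)\psi'=-\kappa_K\psi .
\]
It is even, so its continuation as a solution on $\R$ satisfies $\psi(s+\pi)=-\psi(s)$. The Rayleigh quotient has weight $e^{(K/2)\cos2s}$. Test it with the function that equals one on $[-\pi/4,\pi/4]$ and decreases linearly to zero at $\pm\pi/2$. This gives $0<\kappa_K\le Ce^{-K/4}$.

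Take $K=c_1\sigma r$ and
\[
e_1=\frac{KDr}\sigma\sin2\varphi,\qquad e_2=-\frac{KDr}\sigma\cos2\varphi,\qquad e_3=\frac{Br}\sigma,\qquad a=-\alpha_1-\kappa_KD .
\]
Choose first $c_1$ small and then $C_1$ large. Then $K\ge1$ and $q\le C(K^2+1)/(\sigma r)^2\le1$. Also, since $\sigma^2\le\Lambda\rho^2$,
\[
\kappa_KD\le C(\sigma r)^{-2}\Lambda\rho^{2-c_1C_1/4}\le\Lambda/2 .
\]
Thus $|a|\le\Lambda$. Define
\[
\mathrm d\vartheta=r^{-1}\bigl(\cos2\vartheta\dd\beta_1+\sin2\vartheta\dd\beta_2+\mathrm d\beta_3\bigr),\quad\vartheta(0)=0,
\qquad y(t)=w\,\psi(\varphi-\vartheta(t)).
\]
The process $y$ is uniformly bounded. It takes values in the domain of $\Delta$, because $\varphi\in C_c^\infty(\cO)$. It is orthogonal to $\cU$, because $\psi$ has mean zero over a period.

Write $s=\varphi-\vartheta$. We have $\mathrm d[\vartheta]=2r^{-2}\dd t$ and
\begin{gather*}
\Delta y=-\alpha_1y+w\bigl(|\nabla\varphi|^2\psi''(s)+B\psi'(s)\bigr),\\
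\sigma r^{-1}(e_1\cos2\vartheta+e_2\sin2\vartheta+e_3)=KD\sin2s+B .
\end{gather*}
By the product rule, the drift of $\ip Xy$ is therefore
\[
\bigl\langle X,\;w\bigl(D\psi''(s)-KD\sin(2s)\psi'(s)-(\alpha_1+a)\psi(s)\bigr)\bigr\rangle=0 .
\]
So $\ip Xy$ is a square-integrable martingale on bounded time intervals. For $X_0=y(0)$ we get $\|y\|_\infty\E\|X(t)\|_1\ge\|y(0)\|_2^2>0$ for all $t$. This contradicts the hypothesis. Hence
\begin{equation}\label{eq:small}
\sigma r\le C_1\log\rho .
\end{equation}

\textbf{Step 2: small cubes must be numerous.} Take $W=0$ and $a=-\Lambda$. The hypothesis implies that all eigenvalues of the self-adjoint operator $-\Delta+\cK$ exceed $\Lambda$. Hence
\begin{equation}\label{eq:poinc}
\|\nabla v\|_2^2\ge\Lambda\|v\|_2^2\qquad\forall v\in V\cap\cU^\perp .
\end{equation}
The min--max principle gives $\Lambda\le\alpha_{N+1}\le CN^{2/d}$. This proves the theorem if $d=1$ or if $\rho$ is bounded. So let $d\ge2$ and let $\rho$ be large. Then \eqref{eq:small} gives $r\le C\Lambda^{-1/2}\rho^{-1}\log\rho$.

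Let $\eta$ be a Lipschitz function that vanishes on $\omega$ and equals one on a subset of $\cO$ of measure at least $|\cO|/4$. The function $v=w\eta$ satisfies $\|v\|_2\ge c$ and $\|\nabla v\|_2^2=\alpha_1\|v\|_2^2+\|w\nabla\eta\|_2^2$. Since $\Lambda\ge2\alpha_1$, inequality \eqref{eq:poinc} gives $\Lambda\le C\|\nabla\eta\|_2^2$.

If $d\ge3$, take $\eta=1-\sum_i\chi_i$. It is admissible because $\sum_i|\omega_i^*|\le(3/4)^d|\cO|$. We obtain $\Lambda\le CNr^{d-2}$, and the claim follows.

If $d=2$, we may assume $N\le\Lambda\log\rho$. Define $R$ by $N\pi R^2=|\cO|/2$. Then $R/r\ge c\rho(\log\rho)^{-3/2}\ge\rho^{1/2}$. Let $x_i$ be the center of $\omega_i$, and let $\eta$ be the truncation to $[0,1]$ of $\min_i\log(|x-x_i|/r)/\log(R/r)$. We obtain $\Lambda\le CN/\log(R/r)$, so $N\ge c\Lambda\log\rho$.
\end{proof}

The last result explains why we treat only first moments and pointwise noise.

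\begin{proposition}\label{prop:limits}
Let $a=0$, $b=0$, $f=0$, $\xi=0$, and let $\cU\subset H$ be any actuator space of dimension $N$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let the noise be $\sigma X\dd\beta_1$, and let $p>1$. If a symmetric feedback gives $\E\|X(t)\|_2^p\to0$ for all $X_0\in H$, then $N\ge c\,(p-1)^{d/2}\sigma^d$.
\item If $\sigma^2\ge8\alpha_{N+4}$, there are $X_0\in H$ and a nonlocal noise coefficient, vanishing at zero and $\sigma$-Lipschitz in the Hilbert--Schmidt norm, such that $\inf_{t\ge0}\|X(t)\|_2>0$ a.s.\ for every progressively measurable, locally square-integrable control with values in $\cU$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The lowest eigenvalue $\alpha$ of $-\Delta+\cK$ is at most $\alpha_{N+1}$. If $X_0$ is a corresponding normalized eigenfunction, then $\|X(t)\|_2=e^{\sigma\beta_1(t)-\sigma^2t/2-\alpha t}$. Its $p$th moment tends to zero only if $(p-1)\sigma^2/2<\alpha\le CN^{2/d}$.

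(ii) Choose orthonormal $\phi_1,\dots,\phi_4\in\cU^\perp$ in the span of the first $N+4$ eigenfunctions of $-\Delta$. Take $X_0=\phi_1$ and the noise $\frac\sigma2\|X\|_2\sum_{j=1}^4\phi_j\dd\beta_j$. The vector $Y=(\ip X{\phi_j})_j\in\R^4$ has drift of norm at most $\alpha_{N+4}\|X\|_2$. In $\R^4$ we have $\Delta|y|^{-1}=-|y|^{-3}$. So, while $Y\ne0$, the drift of $|Y|^{-1}$ is at most
\[
\alpha_{N+4}\|X\|_2|Y|^{-2}-\tfrac18\sigma^2\|X\|_2^2|Y|^{-3}\le0,
\]
where we used $\|X\|_2\ge|Y|$. Stopping when $|Y|$ reaches $1/n$ gives $\PP(\inf_t|Y(t)|<1/n)\le1/n$. This proves the claim.
\end{proof}

\section*{Conclusion}

For pointwise multiplicative noise, almost-sure stabilization by the oblique-projection feedback needs far fewer actuators than mean-square stabilization. If $|z(s)|\ge\delta|s|$, one feedback serves all intensities for a given covariance. For general Lipschitz $z$, the count \eqref{eq:count} suffices for all covariances satisfying (A3).

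Three questions remain open. Theorem~\ref{thm:uniform} gives no explicit value of $h_*$, and we do not know whether $h_*$ can be taken independent of $Q$. For $d\ge3$, a power of $\log\rho$ separates Theorems~\ref{thm:main} and~\ref{thm:lower}. Finally, Theorem~\ref{thm:lower} concerns first moments and symmetric feedbacks on cubes. It does not determine the optimal count for almost-sure decay alone, or for general controls.

\end{document}
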